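# One Sketch for All Bandwidths: Sharp Uniform Error of Random Fourier Features from Quantized Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) for the Gaussian kernel can be computed from random projections that are already quantized, so that one stored sketch serves every kernel parameter $\gamma$. Li and Li (2021a) introduced this scheme, QRP-RFF. They proved that $O(d\epsilon^{-2}(b+\log\frac1\epsilon))$ projections of $b$ bits give uniform error $\epsilon$ on the sphere in $\mathbb R^d$. Their theorem covers one fixed $\gamma$, and it measures the error from the mean of the estimator, which is not the Gaussian kernel.

We prove a bound for all $\gamma\le\Gamma$ simultaneously, even for $\Gamma=\infty$. It has no $\log\frac1\epsilon$ factor and is optimal over the class of $b$-bit quantizers. We then determine the error against the Gaussian kernel itself. With $k$ projections and the Lloyd-Max quantizer, it is
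$$(1+o(1))\max\Big\{\tfrac{\sqrt3\pi}{2}\,\Gamma^24^{-b},\ \sqrt{d\log\Gamma/k}\Big\}$$
whenever $\Gamma\to\infty$ and this maximum tends to zero. No other quantizer improves the order, and as $d\to\infty$ none improves the constant.

## 1 Introduction

For unit vectors $x,y\in\mathbb S^{d-1}$ with correlation $\rho=x^Ty$, the Gaussian kernel with parameter $\gamma$ is
$$K_\gamma(x,y)=e^{-\gamma^2\|x-y\|^2/2}=e^{-\gamma^2(1-\rho)}.$$
If $w\sim N(0,I_d)$, then $K_\gamma(x,y)=\mathbb E\cos(\gamma w^T(x-y))$. The features $[\sin(\gamma w^Tx)\ \ \cos(\gamma w^Tx)]$ therefore reduce kernel learning to linear learning (Rahimi and Recht, 2007). For one $\gamma$ and $k$ full-precision features, the chaining bound of Sriperumbudur and Szabó (2015) gives uniform error $O\big(\sqrt{d\log(2+\gamma\sqrt d)/k}\big)$.

To save memory, the features can be quantized by stochastic rounding (Zhang et al., 2019), periodic maps (Schellekens and Jacques, 2020), Lloyd-Max quantizers (Li and Li, 2021b) or noise shaping (Zhang et al., 2021). All of these fix $\gamma$ before the data are stored.

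The QRP-RFF scheme of Li and Li (2021a) quantizes $w^Tx$ instead and applies the non-linearity later. Their Theorem 3 and Proposition 1 show that, for a fixed $\gamma$, the estimator is uniformly within $\epsilon$ of its mean with probability at least $1-4e^{-k\epsilon^2/256}$ once
$$k\ge\frac{512d}{\epsilon^2}\log\Big(1+\frac{256(2^b-1)}{\sqrt{2\pi}\,\epsilon}\Big).\tag{1}$$
Their Theorem 2 bounds the bias through the square root of a distortion, which gives $O(\gamma2^{-b})$ for the Lloyd-Max quantizer. We know of no later improvement for this scheme. Our results are the following.

- **All parameters at once.** For all $\gamma\le\Gamma$ simultaneously, (1) can be replaced by
$$k\ge C\epsilon^{-2}\big(d\log\min\{\Gamma,2^b\}+\min\{\log\Gamma,2^b\}\big).$$
Both terms are necessary in the worst case over quantizers (Theorems 2 and 3).
- **Second-order bias.** The Lloyd-Max bias is $O(\gamma^24^{-b})$. No other quantizer, and no other unit-norm non-linearity, does better (Theorem 1).
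- **The exact error.** We find the uniform error against $K_\gamma$, including its leading constant (Theorem 4).

Several ideas are borrowed. Combining chaining with bounded differences follows Sriperumbudur and Szabó (2015). VC-type arguments are the known way to handle the discontinuity of one-bit embeddings (e.g., Oymak and Recht, 2015). A second-order quantization bias is familiar from Sheppard's corrections, and the constant $\sqrt3\pi/2$ comes from the Hölder argument of Panter and Dite (1951). Strengthening a second-moment bound by concentration is a device of Frieze (1990).

### 1.1 Practical significance

When $\gamma$ is tuned on the stored sketch, it depends on the projections, and a guarantee for a fixed $\gamma$ no longer applies. Our bounds cover every such choice.

They also say how large the sketch should be. For error $\epsilon$ on the range $\gamma\le\Gamma$, asymptotically it is necessary and sufficient to take
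$$k\approx\frac{d\log\Gamma}{\epsilon^2},\qquad b\approx\log_2\Gamma+\frac12\log_2\frac{2.72}{\epsilon}.$$
The earlier bias bound asks for $\log_2\Gamma+\log_2\frac1\epsilon+O(1)$ bits.

## 2 Backgrounds: Quantizers for Gaussian Projections

Throughout, $c,C>0$ are universal constants, $Z\sim N(0,1)$ has density $\varphi$, and $m=2^b$ with $b\ge1$.

**Quantizers.** A $b$-bit quantizer $Q$ has borders $-\infty=t_0<\dots<t_m=\infty$ and levels $\mu_1<\dots<\mu_m$. On the cell $(t_{j-1},t_j]$ we set $Q(t)=\mu_j$ and $\iota(t)=j$. Its error is $\xi(t)=Q(t)-t$, and its distortion is $D=\mathbb E\xi(Z)^2$.

The *Lloyd-Max (LM)* quantizer minimizes $D$. We use the following facts (Graf and Luschgy, 2000, Sections 4–7).

- It is unique and symmetric, and its borders are the midpoints of adjacent levels.
- It satisfies the centroid condition $\mathbb E[\xi(Z)\mid Q(Z)]=0$. In particular, $\mathbb E|Q(Z)|\le1$.
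- As $m\to\infty$, we have $m^2D\to\kappa:=\frac1{12}(\int\varphi^{1/3})^3=\frac{\sqrt3\pi}2$, and the empirical distribution of the levels converges weakly to $N(0,3)$.

**Hermite expansions.** Let $u,v$ be standard normals with correlation $\rho$. Let $f=\sum_na_np_n$ be a Hilbert-space-valued function, expanded in the orthonormal Hermite polynomials. Mehler's formula states that
$$\mathbb E[f(v)\mid u]=\sum_n\rho^na_np_n(u),\qquad \mathbb E\langle f(u),f(v)\rangle=\sum_n|a_n|^2\rho^n.\tag{2}$$

## 3 QRP-RFF Scheme

Draw $w_1,\dots,w_k$ independently from $P=N(0,I_d)$, and let $P_k$ be their empirical measure. The sketch of $x$ is $(Q(w_i^Tx))_{i\le k}$. For any $\gamma$, the features are $[\sin(\gamma Q(w_i^Tx))\ \ \cos(\gamma Q(w_i^Tx))]$. With
$$h_{\gamma,x,y}(w)=\cos\big(\gamma[Q(w^Tx)-Q(w^Ty)]\big),$$
the estimator and its mean are
$$\hat K_{Q,\gamma}(x,y)=P_kh_{\gamma,x,y},\qquad K_{Q,\gamma}(x,y)=Ph_{\gamma,x,y}.$$
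On a Borel set $\mathcal X\subseteq\mathbb S^{d-1}$ we study two errors:
$$\mathcal E_Q(\Gamma)=\sup_{0\le\gamma\le\Gamma}\ \sup_{x,y\in\mathcal X}|\hat K_{Q,\gamma}-K_{Q,\gamma}|,\qquad \mathcal R_Q(\Gamma)=\sup_{0\le\gamma\le\Gamma}\ \sup_{x,y\in\mathcal X}|\hat K_{Q,\gamma}-K_\gamma|.$$

Some results allow any non-linearity in place of sine and cosine.

**Definition 1.** *A table is a list $\psi=(\psi_1,\dots,\psi_m)$ of unit vectors in a real Hilbert space. Its estimator is $\hat K_\psi(x,y)=P_k\langle\psi_{\iota(w^Tx)},\psi_{\iota(w^Ty)}\rangle$, with mean $K_\psi(x,y)$.*

QRP-RFF uses the table $\psi_j=(\sin\gamma\mu_j,\cos\gamma\mu_j)$. All the means depend only on $\rho$, and we also write them as functions of $\rho$.

## 4 Analysis

We treat the bias first, then the fluctuations, and then both together. Proofs not given here are in the appendices.

### 4.1 Mean and information loss

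**Theorem 1. (Bias)**

*(a) For the LM quantizer, $|K_{Q,\gamma}(\rho)-K_\gamma(\rho)|\le6\gamma^2D$ for all $\gamma$ and $\rho$. For $\rho\ge0$ it is also at most $(\gamma^2+2)D$.*

*(b) For every $b$-bit quantizer, every table $\psi$ and every $\gamma\ge1$,*
$$\beta:=\sup_{0\le\rho\le1}|K_\psi(\rho)-K_\gamma(\rho)|\ge c\min\{1,\gamma^24^{-b}\}.$$

*(c) If $\gamma\to\infty$ and $\gamma2^{-b}\to0$, then $\beta\ge(1-o(1))\kappa\gamma^24^{-b}$, uniformly over quantizers and tables.*

Thus the information loss observed by Li and Li (2021a) cannot be repaired by redesigning the quantizer or the table. In the regime of (c), LM with sine and cosine attains the best constant on $\rho\ge0$.

*Proof of (a).* Put $\sigma=\sqrt{1-\rho^2}$ and $\omega=\gamma(1-\rho)$. Expand
$$\cos\big(\gamma(u-v)+\gamma[\xi(u)-\xi(v)]\big)$$
to first order around $\gamma(u-v)$. By exchangeability of $u$ and $v$, the linear term has mean
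$$-2\gamma\,\mathbb E[\xi(u)\sin\gamma(u-v)]=-2\gamma e^{-\gamma^2\sigma^2/2}\,\mathbb E[\xi(u)\sin\omega u].\tag{3}$$
The centroid condition gives $\mathbb E[\xi(u)\sin\omega Q(u)]=0$, so $|\mathbb E[\xi(u)\sin\omega u]|\le\omega D$. Hence (3) is at most $2\gamma^2(1-\rho)e^{-\gamma^2\sigma^2/2}D$ in absolute value. This is at most $4\gamma^2D$ in general. When $\rho\ge0$ it is at most $4D/e$, because $\sigma^2\ge1-\rho$.

The remainder has mean absolute value at most $\gamma^2(D-\mathbb E\xi(u)\xi(v))$. This is at most $2\gamma^2D$ in general, and at most $\gamma^2D$ when $\rho\ge0$, by (2). ∎

### 4.2 Approximation error

Let $V\ge1$ be an integer bounding the pseudo-dimension of $\mathcal X$. This is the largest $n$ for which there are $z_i\in\mathbb R^d$ and $r_i\in\mathbb R$ such that $(\mathbf 1\{z_i^Tx>r_i\})_{i\le n}$ takes all $2^n$ values on $\mathcal X$. One may always take $V=d$. For finite sets one may take $V=\lceil\log_2|\mathcal X|\rceil$, and for $s$-sparse vectors $V=O(s\log(ed/s))$. Define
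$$H=V\log\min\{\Gamma,2^b\}+\min\{\log\Gamma,2^b\}.$$

**Theorem 2. (Uniform Approximation Error)** *Let $Q$ be any $b$-bit quantizer with $\mathbb E|Q(Z)|\le1$, and let $2\le\Gamma\le\infty$. Then*
$$\mathbb E\,\mathcal E_Q(\Gamma)\le C\sqrt{H/k}.$$
*Hence $\mathcal E_Q(\Gamma)\le\epsilon$ with probability at least $1-e^{-k\epsilon^2/8}$ when $k\ge4C^2H/\epsilon^2$. For a single $\gamma\le\Gamma$, the second term of $H$ can be dropped. Moreover,*
$$\mathbb E\sup_\psi\sup_{x,y\in\mathcal X}|\hat K_\psi-K_\psi|\le C\sqrt{(Vb+2^b)/k}.\tag{4}$$

The moment condition only fixes the scale, since rescaling $Q$ is the same as rescaling $\gamma$. Compared with (1), the factor $\log\frac1\epsilon$ is gone, and for finite $\Gamma$ the bound stays bounded as $b\to\infty$. It is also finite at $\Gamma=\infty$, where full-precision RFF has no uniform guarantee.

**Theorem 3. (Lower Bounds)** *Let $\mathcal X=\mathbb S^{d-1}$, $V=d\ge3$ and $2\le\Gamma\le\infty$. For all $b$ and $k$:*

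*(a) The LM quantizer has $\mathbb E\,\mathcal E_Q(\Gamma)\ge c\min\big\{1,\sqrt{d\log\min\{\Gamma,2^b\}/k}\big\}$.*

*(b) Some symmetric $b$-bit quantizer with $\mathbb E|Q(Z)|\le1$ has $\mathbb E\,\mathcal E_Q(\Gamma)\ge c\min\{1,\sqrt{H/k}\}$.*

So Theorem 2 is optimal in $d$, $k$, $b$ and $\Gamma$ jointly. By (a), it is tight for LM itself whenever $\Gamma\le2^{bd}$ or $2^b\le bd$.

### 4.3 Error against the Gaussian kernel

**Theorem 4. (Exact Uniform Error)** *Let $\mathcal X=\mathbb S^{d-1}$, $d\ge3$ and $2\le\Gamma<\infty$. Put*
$$\Lambda=\max\Big\{\kappa\Gamma^24^{-b},\ \sqrt{d\log\Gamma/k}\Big\}.$$

*(a) For all values of the parameters,*
$$c\min\{1,\Lambda\}\le\inf_Q\mathbb E\,\mathcal R_Q(\Gamma)\le\mathbb E\,\mathcal R_{\rm LM}(\Gamma)\le C\min\{1,\Lambda\}.$$

*(b) Along any sequence of $(d,k,b,\Gamma)$ with $\Gamma\to\infty$ and $\Lambda\to0$,*
$$\mathbb E\,\mathcal E_{\rm LM}(\Gamma)\sim\sqrt{d\log\Gamma/k},\qquad \mathbb E\,\mathcal R_{\rm LM}(\Gamma)\sim\Lambda.$$
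*The same equivalences hold in probability for the errors themselves.*

*(c) Along any such sequence,*
$$\inf_Q\mathbb E\,\mathcal R_Q(\Gamma)\ge(1-o(1))\max\Big\{\kappa\Gamma^24^{-b},\ \sqrt{(d-2)\log\Gamma/k}\Big\}.$$

Bias and fluctuation combine as a maximum, and not as a sum, because they peak at different pairs. The bias is of full size only where $\gamma\|x-y\|$ is bounded. The fluctuation reaches full size only among the far more numerous distant pairs.

## 5 Discussions and Conclusions

One quantized sketch gives uniform accuracy over a whole range of kernel parameters. We have determined the numbers of projections and bits that this takes, and shown that the Lloyd-Max quantizer is asymptotically optimal in high dimension.

The lower bounds concern independent Gaussian projections, interval cells, and features computed one projection at a time. They do not restrict decoders that process the sketch jointly. The results are about kernel approximation, and we make no claim about test accuracy.

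Two questions remain open. For fixed $d$, parts (b) and (c) of Theorem 4 differ by a factor of at most $\sqrt{d/(d-2)}$. We also do not know whether LM itself needs the second term of $H$ when both $\Gamma>2^{bd}$ and $2^b>bd$.

## A Tools

Besides symmetrization and the inequalities of Hoeffding, Bernstein and Dudley, we use the following known results.

**(T1) Bounded differences.** Let $Y$ be a supremum of terms $\pm P_kh+\text{constant}$ with $|h|\le1$. Then each of $\Pr(Y\ge\mathbb EY+t)$ and $\Pr(Y\le\mathbb EY-t)$ is at most $e^{-kt^2/2}$.

**(T2) Haussler (1995).** A $[0,1]$-valued class of pseudo-dimension at most $V$ has $\eta$-packing number at most $e(V+1)(2e/\eta)^V$ in $L_1$ of any probability measure.

Composing with a nondecreasing function does not increase pseudo-dimension. So let $g$ be nondecreasing with range in an interval of length $L\ge\eta$. Then there are at most $(30L/\eta)^V$ points of $\mathcal X$ such that each $x\in\mathcal X$ satisfies $P_k|g(w^Tx)-g(w^Tx')|\le\eta$ for one of these points $x'$.

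**(T3) Grothendieck's inequality** (Vershynin, 2018). For a real matrix $(A_{jl})$ and unit vectors $\psi_j$,
$$\Big|\sum A_{jl}\langle\psi_j,\psi_l\rangle\Big|\le2\max_{s,s'\in\{\pm1\}^m}\Big|\sum A_{jl}s_js'_l\Big|.$$

**(T4) Bernoulli minoration** (Talagrand, 2014). Suppose $z_1,\dots,z_N\in[-2,2]^k$ have pairwise Euclidean distances at least $a$. For a uniform sign vector $\varepsilon$, we have $\mathbb E\max_i\varepsilon^Tz_i\ge c\min\{a\sqrt{\log N},a^2\}$.

**(T5) Kolmogorov's exponential bounds** (Bernstein's inequality and Ledoux and Talagrand, 1991, Lemma 8.1). If $|h|\le2$, $\operatorname{Var}h\to\varsigma^2>0$, $t\to0$ and $kt^2\to\infty$, then
$$\Pr((P_k-P)h\ge t)=\exp\big(-(1+o(1))kt^2/(2\varsigma^2)\big).$$

**Lemma 1.** *Let $\mathcal H$ be a class of functions with $|h|\le2$ and $P|h|\le r$. Suppose that, for all $0<\eta\le1$, its $L_1(P_k)$ covering number at radius $\eta$ is at most $e^A\eta^{-a}$. Here $a\ge1$ is constant and $A\ge0$ may be random. With $\nu=\sqrt{(a+\mathbb EA)/k}$,*
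$$\mathbb E\sup_{\mathcal H}|(P_k-P)h|\le C\nu\min\{1,(r+\nu)^{1/4}\}.$$

*Proof.* Let $\hat r=\sup P_k|h|\le2$. An $L_1$ cover of radius $\eta^2/4$, with centers clipped to $[-2,2]$, is an $L_2$ cover of radius $\eta$. The class has $L_2(P_k)$ radius at most $\sqrt{2\hat r}$. Symmetrization, Dudley's inequality and Cauchy–Schwarz bound the left side by
$$\frac C{\sqrt k}\,\mathbb E\int_0^{\sqrt{2\hat r}}\sqrt{A+a\log(4/\eta)}\,d\eta\le\frac C{\sqrt k}\,\mathbb E\big[\hat r^{1/4}\sqrt{a+A}\big]\le C\nu(\mathbb E\hat r)^{1/4}.$$
This is at most $C\nu$. Applying that bound to the class $\{|h|\}$ gives $\mathbb E\hat r\le r+C\nu$. ∎

**Lemma 2.** *Let $h_1,\dots,h_N$ satisfy $|h_i|\le1$, with $N\ge2$.*

*(a) If $\operatorname{Var}(h_i-h_j)\ge\alpha>0$ for $i\ne j$, then $\mathbb E\max_i|(P_k-P)h_i|\ge c_\alpha\min\{1,\sqrt{\log N/k}\}$.*

*(b) Suppose $N\to\infty$, $\log N=o(k)$, and $\operatorname{Cov}(h_i,h_j)=\frac12\mathbf 1\{i=j\}+o(1)$ uniformly. Then $\mathbb E\max_i(P_k-P)h_i\ge(1-o(1))\sqrt{\log N/k}$.*

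*Proof.* (a) Put $\tilde h_i=h_i-Ph_i$ and $N'=\min\{N,\lfloor e^{k\alpha^2/1024}\rfloor\}$. If $N'=1$, then $k$ is bounded in terms of $\alpha$. The claim follows because $Y=P_k(\tilde h_1-\tilde h_2)$ satisfies $\mathbb E|Y|\ge\mathbb EY^2/4\ge\alpha/(4k)$.

Otherwise keep $N'$ of the functions. By Hoeffding's inequality, $P_k(\tilde h_i-\tilde h_j)^2<\alpha/2$ has probability at most $e^{-k\alpha^2/512}$. So with probability at least $1/2$, the vectors $(\tilde h_i(w_l))_{l\le k}$ are $\sqrt{k\alpha/2}$-separated. Apply (T4) on this event, together with the symmetrization inequality
$$\mathbb E\max_i|P_k\tilde h_i|\ge\frac1{2k}\,\mathbb E\max_i\Big|\sum_l\varepsilon_l\tilde h_i(w_l)\Big|.$$

(b) Put $n=\log N$, $t=\sqrt{n/k}$ and $A_i=\{(P_k-P)h_i\ge t\}$. By (T5), $\Pr(A_i)=e^{-n+o(n)}$. Applying (T5) to $h_i+h_j$ at level $2t$ gives $\Pr(A_i\cap A_j)\le e^{-2n+o(n)}$ for $i\ne j$. So $Y=\max_i(P_k-P)h_i$ satisfies
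$$\Pr(Y\ge t)\ge\frac{(\sum_i\Pr A_i)^2}{\sum_{i,j}\Pr(A_i\cap A_j)}\ge e^{-o(n)}.$$
By (T1), $k(t-\mathbb EY)_+^2=o(n)$, which is the claim. ∎

## B Proof of Theorem 1(b) and (c)

Let $f(t)=\psi_{\iota(t)}$. For independent standard normals $Z,Z'$, put
$$u_\theta=Z\cos\theta+Z'\sin\theta,\qquad\Delta_\theta=f(u_\theta)-f(u_0).$$
In this appendix, $\|\cdot\|$ is the Gaussian $L_2$ norm. For a smooth $g$ with Hermite coefficients $a_n$, differentiating (2) four times in $\theta$, with $\rho=\cos\theta$, gives
$$\Big\|\frac{d^2}{d\theta^2}g(u_\theta)\Big\|^2=\sum_n(3n^2-2n)|a_n|^2.\tag{5}$$

**Part (b).** We compare a short increment, which is usually zero, with a long one. Take $\alpha=1/(4\gamma)$, $R=\max\{1,50m/\gamma\}$ and $\theta=\alpha/R$.

The quantity $\|\Delta_\alpha-R\Delta_\theta\|^2$ is a linear combination of values of $K_\psi$ on $[0,1]$, with coefficients of total size at most $4R^2$. Replacing $K_\psi$ by $K_\gamma$ amounts to replacing $f$ by $g(t)=(\sin\gamma t,\cos\gamma t)$. For this $g$, (5) equals $3\gamma^4+\gamma^2\le4\gamma^4$. Taylor's formula then bounds the corresponding norm by $\gamma^2(\alpha^2+R\theta^2)\le1/8$. Hence
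$$\|\Delta_\alpha-R\Delta_\theta\|^2\le\tfrac1{64}+4R^2\beta.$$

Write $u_0,u_\theta=Y\cos\frac\theta2\mp Y'\sin\frac\theta2$ with independent standard normals $Y,Y'$. Conditioning on $Y'$ shows that a given border separates $u_0$ from $u_\theta$ with probability at most $\frac2\pi\tan\frac\theta2\le\theta$. Thus $\Pr(\Delta_\theta\ne0)\le m\theta\le1/200$. Splitting on this event and using $|\Delta_\alpha|\le2$,
$$\|\Delta_\alpha\|^2\le\tfrac1{50}+\tfrac1{64}+4R^2\beta.$$
On the other hand, $\|\Delta_\alpha\|^2\ge2(1-K_\gamma(\cos\alpha))-2\beta\ge0.06-2\beta$. Therefore $\beta\ge0.004/R^2$. ∎

**Part (c).** Put $\delta=\gamma/m\to0$. We may assume $\beta\le\kappa\delta^2$. The plan is to approximate $f$ by a smooth curve of speed about $\gamma$, and then to bound how well a step function can follow such a curve.

Let $a_n$ be the Hermite coefficients of $f$. Let $X$ equal $n/\gamma^2$ with probability $|a_n|^2$, and let $\gamma^2X_0$ be Poisson with mean $\gamma^2$. Then $\mathbb EX_0=1$ and $\operatorname{Var}X_0=\gamma^{-2}$. By (2),
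$$|\mathbb Ee^{-sX}-\mathbb Ee^{-sX_0}|\le\beta\qquad(s\ge0).\tag{6}$$
Set $x_0=\delta^{-5/4}$ and $g=\sum_{n\le\gamma^2x_0}a_np_n$.

*Step 1: $g$ is close to $f$.* Take $s=\delta^{6/5}$, $R=\delta^{-1/10}$ and
$$\tau(x)=R(1-e^{-sx})-(1-e^{-Rsx}).$$
This function is increasing, with $0\le\tau(x)\le R^2s^2x^2/2$ and $\tau(x_0)=(1-o(1))R$. By (6), $\mathbb E\tau(X)\le(R+1)\beta+R^2s^2$. Markov's inequality gives
$$\|f-g\|^2=\Pr(X>x_0)\le\beta+o(\delta^2).\tag{7}$$

*Step 2: $g$ is smooth.* By (6),
$$M_2:=\mathbb E[X^2;X\le x_0]\le4x_0^2\,\mathbb E(1-e^{-X/x_0})^2\le12x_0^2\beta+8=O(\delta^{-1/2}).$$
Hence $\|g''\|\le\gamma^2\sqrt{M_2}=O(\gamma^2\delta^{-1/4})$.

*Step 3: $g$ has speed $\gamma$.* Take $\theta=\delta^{3/8}/\gamma$, and now define $s$ by $\cos\theta=e^{-s/\gamma^2}$. Then $2s\sim\gamma^2\theta^2=\delta^{3/4}$. We have $|e^{-sX_0}-1+s|\le s|X_0-1|+s^2/2$. With (2) and (6), this gives
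$$\big\|\mathbb E[f(u_\theta)\mid Z]-(1-s)f(Z)\big\|^2=\mathbb E(e^{-sX}-1+s)^2\le3\beta+o(s^2)=o(s^2).$$
Since $|f|=1$, it follows that $\mathbb E[|\Delta_\theta|^2\mid Z]/(\gamma\theta)^2\to1$ in probability. By (5), (7) and Step 2,
$$\|\Delta_\theta-\theta Z'g'(Z)\|\le2\|f-g\|+\theta^2\gamma^2\sqrt{M_2}=O(\delta^{1/2})=o(\gamma\theta).$$
The triangle inequality, conditionally on $Z$, now shows that $|g'(Z)|/\gamma\to1$ in probability.

*Step 4: counting cells.* Fix $A,\zeta>0$. Refine the cells within $[-A,A]$ by a uniform grid. This gives at most $(1+\zeta)m+1$ intervals, each of length $O(1/m)$, on which $f$ is constant.

Consider one such interval $I$, of length $\ell$, with Lebesgue $L_2$ norm $\|\cdot\|_I$. Let $\bar g$ be the average of $g'$ over $I$. Poincaré's inequality gives $\|g'-\bar g\|_I\le\ell\|g''\|_I$. Applied again, it shows that $g(t)-\bar gt$ is within $\ell^2\|g''\|_I$ of a constant. Therefore
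$$\|f-g\|_I\ge\frac\ell{\sqrt{12}}\|g'\|_I-2\ell^2\|g''\|_I.$$
On each $I$, the density $\varphi$ is constant up to a factor $1+o(1)$. Also $m^{-2}\|g''\|=o(\delta)$. Let $\ell(t)$ be the length of the interval containing $t$. Minkowski's inequality yields
$$(1+o(1))\|f-g\|+o(\delta)\ge\Big(\frac1{12}\int_{-A}^A\ell^2|g'|^2\varphi\Big)^{1/2}.$$
The integral $\int_{-A}^A\ell^{-1}$ is the number of intervals. So Hölder's inequality and Step 3 give
$$\int_{-A}^A\ell^2|g'|^2\varphi\ge\frac{\big(\int_{-A}^A|g'|^{2/3}\varphi^{1/3}\big)^3}{\big(\int_{-A}^A\ell^{-1}\big)^2}\ge(1-o(1))\frac{\delta^2}{(1+\zeta)^2}\Big(\int_{-A}^A\varphi^{1/3}\Big)^3.$$
Combine this with (7), and let $A\to\infty$ and $\zeta\to0$. ∎

## C Proof of Theorem 2

All errors are at most 2, so we may assume $k\ge V$.

**All tables.** For fixed $x,y$, apply (T3) to the matrix
$$A_{jl}=(P_k-P)\mathbf 1\{\iota(w^Tx)=j,\ \iota(w^Ty)=l\}.$$
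This reduces (4) to the class of functions $s_{\iota(w^Tx)}s'_{\iota(w^Ty)}$. Since $\iota$ is integer-valued, (T2) gives at most $(30m/\eta)^V$ points such that every $x$ has one of them, $x'$, with
$$P_k\{\iota(w^Tx)\ne\iota(w^Tx')\}\le\eta.\tag{8}$$
So the class has a $4\eta$-cover of size $4^m(30m/\eta)^{2V}$, and Lemma 1 gives (4). This also proves the main bound when $\log\Gamma\ge m$. From now on $\Gamma$ is finite.

**Clipping.** Let $\bar Q$ be $Q$ clipped to $[-M,M]$, where $M=\sqrt{k/V}$. Define $\bar h_{\gamma,x,y}$ with $\bar Q$ in place of $Q$, and put
$$B=1+\sup_xP_k|\bar Q(w^Tx)|.$$
Apply (T2) and Lemma 1 to the functions $|\bar Q(w^Tx)|/M$. This gives $\mathbb EB\le2+CM\sqrt{V/k}\le C$. Wherever $Q\ne\bar Q$ we have $|\bar Q|=M$, so Markov's inequality gives
$$\mathbb E\sup_{\gamma,x,y}(P_k+P)|h_{\gamma,x,y}-\bar h_{\gamma,x,y}|\le\frac{4(\mathbb EB+1)}M\le C\sqrt{V/k}.\tag{9}$$

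**Covering.** Fix the sample and $0<\eta\le1$. We approximate $\bar h_{\gamma,x,y}$ in $L_1(P_k)$ in three moves.

1. Clip $\bar Q$ again at $L=B/\eta$, obtaining $\tilde Q$. By Markov's inequality this costs at most $4\eta$.
2. Round $\gamma$ down to a grid of mesh $\eta/L$, which has at most $2\Gamma B/\eta^2$ points. This costs at most $2\eta$.
3. Move $x$ and $y$ into the smaller of two nets. One is the net in (8). The other is the net of (T2) for $\tilde Q$ at accuracy $\eta/\Gamma$, of size at most $(60\Gamma B/\eta^2)^V$. Either choice costs at most $4\eta$.

So the class $\{\bar h_{\gamma,x,y}:\gamma\le\Gamma\}$ has a $10\eta$-cover of size at most
$$\frac{2\Gamma B}{\eta^2}\Big(\frac{60\min\{\Gamma,m\}B}{\eta^2}\Big)^{2V}.\tag{10}$$
Since $\mathbb E\log B\le C$, Lemma 1 and (9) give
$$\mathbb E\,\mathcal E_Q(\Gamma)\le C\sqrt{(V\log\min\{\Gamma,m\}+\log\Gamma)/k}.$$
This is the claim when $\log\Gamma<m$. For a single $\gamma$, omit the second move. The probability bound follows from (T1) with $t=\epsilon/2$. ∎

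## D Proof of Theorem 3

Fix $\gamma$ and a unit vector $y$. For unit vectors $x\perp y$, write $h_x=h_{\gamma,x,y}$. Put
$$f(t)=(\sin\gamma Q(t),\cos\gamma Q(t))^T,\qquad\Sigma=\mathbb Ef(Z)f(Z)^T.$$
Since $w^Ty$ is independent of $(u,u')=(w^Tx,w^Tx')$,
$$Ph_x=K_{Q,\gamma}(0),\qquad Ph_xh_{x'}=\mathbb E[f(u)^T\Sigma f(u')].\tag{11}$$
Let $S$ be the $2\times2$ second-moment matrix of $f(u)-f(u')$. Then $S\preceq4\Sigma$, so
$$\operatorname{Var}(h_x-h_{x'})=\operatorname{tr}(\Sigma S)\ge\tfrac14\operatorname{tr}S^2\ge\tfrac18(\operatorname{tr}S)^2=\tfrac12\big(1-K_{Q,\gamma}(x,x')\big)^2.\tag{12}$$
For $r\le1/2$, a cap of Euclidean radius $r$ in $\mathbb S^{d-2}$ has normalized measure at most $r^{d-2}$. So there are at least $r^{-(d-2)}$ unit vectors orthogonal to $y$ that are $r$-separated.

Suppose now that $2\le\gamma\le\Gamma$ and that $Q$ is any quantizer whose bias at $\gamma$ is at most $0.1$. Take $r=1/\gamma$. Distinct points then have $1-K_{Q,\gamma}(x,x')\ge0.9-e^{-1/2}>1/4$. By (12) and Lemma 2(a),
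$$\mathbb E\,\mathcal E_Q(\Gamma)\ge c\min\{1,\sqrt{d\log\gamma/k}\}.\tag{13}$$

**Part (a).** If $D\le1/240$, take $\gamma=\min\{\Gamma,(60D)^{-1/2}\}\ge2$. By Theorem 1(a), inequality (13) applies. Since $D\le C/m^2$, we have $\log\gamma\ge c\log\min\{\Gamma,m\}$, as required.

Only finitely many $b$ have $D>1/240$. For each of them, the function $\gamma\mapsto\mathbb E[Z\sin\gamma Q(Z)]$ has derivative $1-D>0$ at zero. So we can fix $\gamma\le2$ for which the first Hermite coefficient $a_1$ of $f$ is nonzero. By (2), $1-K_{Q,\gamma}(\rho)\ge|a_1|^2(1-\rho)$. Use (12) and Lemma 2(a) with $r=1/2$.

**Part (b).** By (a), it suffices to find a quantizer that realizes the second term of $H$. We may also assume that this term exceeds a large constant. Put $N=\lfloor\min\{\Gamma/2,e^{m/1000}\}\rfloor$.

Draw $U_1,\dots,U_{m/2}$ independently and uniformly from $(0,1)$, and let $\chi(n)=\frac2m\sum_j\cos(\pi nU_j)$. For each integer $n\ge1$, Hoeffding's inequality gives $\Pr(|\chi(n)|>1/8)\le2e^{-m/256}$. So we can fix distinct $U_j$ with $|\chi(n)|\le1/8$ for all $1\le n\le2N$.

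Let $Q$ have equiprobable cells, with the numbers $\pm U_j$ in increasing order as its levels. For $1\le n\le N$, put $h_n=h_{\pi n/2,x,-x}$. Almost surely, $h_n=\cos(\pi nQ(w^Tx))$. For $n>l$,
$$\operatorname{Var}(h_n-h_l)=1+\frac{\chi(2n)+\chi(2l)}2-\chi(n+l)-\chi(n-l)-(\chi(n)-\chi(l))^2\ge\frac12.$$
Lemma 2(a) completes the proof. ∎

## E Proof of Theorem 4

We first show that the LM bias is of smaller order at distant pairs.

**Lemma 3.** *For the LM quantizer, if $\gamma/m\to0$ and $\gamma^2(1-\rho)\to\infty$, then $K_{Q,\gamma}(\rho)-K_\gamma(\rho)=o(\gamma^2/m^2)$.*

*Proof. Step 1: shape of the cells.* Let $\lambda(t)=\sqrt{6\pi}\,e^{t^2/6}$, the reciprocal of the $N(0,3)$ density. On a compact set the cell lengths $\ell_j$ tend to zero uniformly, by weak convergence of the levels. Each centroid $\mu_j$ is within $O(\ell_j^2)$ of the midpoint of its cell. So the identity $t_j-\mu_j=\mu_{j+1}-t_j$ gives
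$$|\log(\ell_{j+1}/\ell_j)|=O(\ell_j+\ell_{j+1}).$$
Within an interval of length $\zeta$, the cell lengths therefore agree up to a factor $e^{O(\zeta)+o(1)}$. The interval contains $m\int\lambda^{-1}+o(m)$ levels, with the integral taken over it. Letting $\zeta\to0$ shows that
$$m\ell_j=\lambda(\mu_j)+o(1)\quad\text{uniformly on compact sets.}\tag{14}$$

Let $\xi_A$ equal $\xi$ on the cells meeting $[-A,A]$, and zero elsewhere. For fixed $A$, (14) gives $|\xi_A|=O(1/m)$ and $m^2\mathbb E\xi_A^2\to\frac1{12}\int_{-A}^A\lambda^2\varphi$. Since $\frac1{12}\int\lambda^2\varphi=\kappa=\lim m^2D$,
$$\lim_{A\to\infty}\limsup_{m\to\infty}m^2\,\mathbb E(\xi-\xi_A)^2=0.\tag{15}$$
In particular, the variables $m^2\xi(Z)^2$ are uniformly integrable.

*Step 2: oscillation.* Let $G_m$ be uniformly bounded functions supported on the cells meeting $[-A,A]$. Suppose their Lebesgue averages over these cells are $G(\mu_j)+o(1)$ uniformly, with $G$ continuous. If $\omega\to\infty$ and $\omega=o(m)$, then $\varphi(t)\cos\omega t$ is constant on each such cell up to $o(1)$. By the Riemann–Lebesgue lemma,
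$$\mathbb E[G_m(Z)\cos\omega Z]=\int_{-A}^AG(t)\varphi(t)\cos\omega t\,dt+o(1)\to0.\tag{16}$$

*Step 3: expansion.* Take $\sigma$ and $\omega$ as in the proof of Theorem 1(a), and carry that expansion to second order. With $\Delta=\xi(u)-\xi(v)$, the remainder is at most $\gamma^2\Delta^2\min\{1,\gamma|\Delta|\}$. Its mean is $o(\gamma^2/m^2)$ by uniform integrability.

Expanding $\mathbb E[\xi(u)\sin\omega(u+\xi(u))]=0$ in the same way gives
$$\mathbb E[\xi(u)\sin\omega u]=-\omega J_1+o(\gamma/m^2),\qquad J_1=\mathbb E[\xi(u)^2\cos\omega u].$$
Together with (3), this yields
$$\frac{K_{Q,\gamma}-K_\gamma}{\gamma^2}=(1-2\rho)e^{-\gamma^2\sigma^2/2}J_1+J_2+o(m^{-2}),\qquad J_2=\mathbb E[\xi(u)\xi(v)\cos\gamma(u-v)].$$
We show that both terms are $o(m^{-2})$, passing to subsequences as needed.

If $\rho\ge0$, then $\gamma\sigma\to\infty$, which disposes of the first term. If $\rho<0$, then $\gamma\le\omega\le2\gamma$ and $\gamma\to\infty$. So (15) and (16), with $G_m=m^2\xi_A^2$ and $G=\lambda^2/12$, give $J_1=o(m^{-2})$.

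*Step 4: the cross term.* By (15) and Cauchy–Schwarz, it suffices to treat $J_2$ with $\xi_A(u)\xi_{A+1}(v)$ in place of $\xi(u)\xi(v)$, for fixed $A$. We may assume $m\sigma\to\tau\in[0,\infty]$.

Suppose $\tau=\infty$. The integral of $\xi_{A+1}$ over each cell is $O(m^{-3})$, so its primitive is $O(m^{-2})$. Given $u$, the density of $v$ times $\cos\gamma(u-v)$ has total variation at most $1/\sigma+\gamma=o(m)$. Integration by parts gives
$$\mathbb E[\xi_{A+1}(v)\cos\gamma(u-v)\mid u]=o(1/m)$$
uniformly in $u$. Since $|\xi_A|=O(1/m)$, this suffices.

Suppose $\tau<\infty$. Then $\gamma\sigma\to0$, so $\rho\to-1$ and $1+\rho=O(m^{-2})$. Write $v=\rho u-\sigma Z$, with $Z$ independent of $u$. For bounded $u$ and $Z$,
$$-v=u+(\tau Z+o(1))/m,\qquad\cos\gamma(u-v)=\cos2\gamma u+o(1).$$
Let $S(z)=\frac12-(z-\lfloor z\rfloor)$. By (14),
$$m\,\xi(t_{j-1}+z\ell_j)=\lambda(\mu_j)S(z)+o(1)$$
for bounded $z$ outside an $o(1)$-neighborhood of the integers. This holds uniformly over the cells meeting $[-A,A]$.

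Also, $\xi$ is odd almost everywhere. So the bounded functions $G_m(u)=m^2\xi_A(u)\,\mathbb E[\xi_{A+1}(v)\mid u]$ satisfy the hypothesis of Step 2, with
$$G(t)=-\lambda(t)^2\,\mathbb E\int_0^1S(z)\,S\big(z+\tau Z/\lambda(t)\big)\,dz.$$
Applying (16) at frequency $2\gamma$ finishes the proof. ∎

For the rest of this appendix, put $s=\sqrt{d\log\Gamma/k}$. Let $\beta^*$ be the supremum of the absolute bias over $\gamma\le\Gamma$ and all $\rho$. By Jensen's inequality, $\beta^*\le\mathbb E\,\mathcal R_Q$.

**Part (a).** The upper bound follows from Theorems 1(a) and 2, since $H\le2d\log\Gamma$ and $\mathcal R_Q\le2$.

For the lower bound, Theorem 1(b) gives $\beta^*\ge c\min\{1,\Gamma^2/m^2\}$. If $\beta^*>0.1$, we are done. Otherwise (13) holds with $\gamma=\Gamma$, and $\mathbb E\,\mathcal E_Q\le\mathbb E\,\mathcal R_Q+\beta^*\le2\,\mathbb E\,\mathcal R_Q$.

**Part (b), upper bounds.** For $2\le R\le2\Gamma$, let $\mathcal E^R$ be the supremum defining $\mathcal E_{\rm LM}(\Gamma)$, restricted to $\gamma\|x-y\|\le R$. Take a $(1/\log\Gamma)$-net of the ball of radius $R$ in $\mathbb R^d$, with $N\le(3R\log\Gamma)^d$ points. Let $z$ be a net point nearest to $\gamma(x-y)$, and write
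$$h_{\gamma,x,y}=(h_{\gamma,x,y}-\bar h_{\gamma,x,y})+(\bar h_{\gamma,x,y}-\cos w^Tz)+\cos w^Tz.$$
We bound the contribution of each term to $\mathbb E\,\mathcal E^R$.

- The first contributes $O(\sqrt{d/k})=o(s)$, by (9).
- The second has $L_1(P)$ norm at most $4\sqrt{d/k}+2\Gamma\sqrt D+1/\log\Gamma=o(1)$. Its covering numbers are at most $N$ times (10). Lemma 1 applies with $\nu=O(s)$ and gives $o(s)$.
- The third ranges over $N$ functions, each of variance $\frac12(1-e^{-\|z\|^2})^2\le\frac12$. Bernstein's maximal inequality gives $\sqrt{\log(2N)/k}+C\log(2N)/k$.

Hence $\mathbb E\,\mathcal E_{\rm LM}=\mathbb E\,\mathcal E^{2\Gamma}\le(1+o(1))s$, while $\mathbb E\,\mathcal E^{\log\Gamma}=o(s)$.

Now split the triples $(\gamma,x,y)$ into two sets.

- Where $\gamma\|x-y\|\le\log\Gamma$, either $\rho\ge0$ or $\gamma\le\log\Gamma$. By Theorem 1(a), the bias is at most $(1+o(1))\kappa\Gamma^2/m^2$. The expected largest fluctuation is $o(s)$.
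- Elsewhere, Lemma 3 shows that the bias is uniformly $o(\Gamma^2/m^2)$. The expected largest fluctuation is at most $(1+o(1))s$.

So the largest total error on each set has mean at most $(1+o(1))\Lambda$. By (T1), each has standard deviation $O(k^{-1/2})=o(s)$. Their maximum therefore also has mean at most $(1+o(1))\Lambda$.

**Part (b), lower bounds.** Take a ball of radius $\Gamma/2$ whose center has norm $\Gamma$. By a volume comparison, it contains $N=\lceil(\Gamma/(2\log\Gamma))^d\rceil$ points $z_i$ that are $\log\Gamma$-separated. Each can be written as $z_i=\Gamma(x_i-y_i)$ with unit vectors $x_i,y_i$. We have
$$\operatorname{Cov}(\cos w^Tz_i,\cos w^Tz_j)=\tfrac12e^{-\|z_i-z_j\|^2/2}+\tfrac12e^{-\|z_i+z_j\|^2/2}-e^{-(\|z_i\|^2+\|z_j\|^2)/2},$$
which equals $\frac12\mathbf 1\{i=j\}+o(1)$.

The function $h_i=h_{\Gamma,x_i,y_i}$ is within $2\Gamma\sqrt D=o(1)$ of $\cos w^Tz_i$ in $L_2(P)$. Since $\log N\sim d\log\Gamma$, Lemma 2(b) gives $\mathbb E\,\mathcal E_{\rm LM}\ge(1-o(1))s$.

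Next multiply each $h_i$ by the sign of its bias, taking $+1$ when the bias is zero. The hypothesis of Lemma 2(b) still holds, and an upward fluctuation now adds to the bias. Hence $\mathbb E\,\mathcal R_{\rm LM}\ge(1-o(1))s$. Theorem 1(c) gives
$$\mathbb E\,\mathcal R_{\rm LM}\ge\beta^*\ge(1-o(1))\kappa\Gamma^2/m^2.$$
Convergence in probability follows from (T1).

**Part (c).** The first term again comes from Theorem 1(c). For the second, we may assume $\mathbb E\,\mathcal R_Q\le\Lambda$, so that $\beta^*\to0$.

Use the functions $h_x$ of Appendix D with $\gamma=\Gamma/2$. Up to sign, the entries of $2\Sigma-I$ are the real and imaginary parts of $\mathbb Ee^{i\Gamma Q(Z)}$. The squared modulus of this number is $K_{Q,\Gamma}(0)$, which tends to zero. So $\Sigma\to I/2$, and (11) gives
$$\operatorname{Cov}(h_x,h_{x'})=\tfrac12K_\gamma(x,x')+o(1)$$
uniformly.

Take $\lceil(\Gamma/\log\Gamma)^{d-2}\rceil$ unit vectors $x\perp y$ that are $(\log\Gamma)/\Gamma$-separated. Then $K_\gamma(x,x')\to0$ uniformly over distinct points. Lemma 2(b), with signs chosen as above, yields
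$$\mathbb E\,\mathcal R_Q\ge(1-o(1))\sqrt{(d-2)\log\Gamma/k}.$$
This completes the proof. ∎
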